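# Markov chain Monte Carlo maximum likelihood with high-dimensional missing data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood in missing data models when one Markov chain of length $m$ approximates the likelihood of all $n$ observations and the size $d$ of an observation grows. For $m=e^{Rd}$ the estimator converges to the maximizer of a rate–distortion functional. In flexible models with Gaussian noise it learns an optimal lossy code of the data, and in factor analysis it soft-thresholds the true covariance. We also find the exact exponential range of $n$ and $m$ in which the known fixed-dimensional normal approximation is valid. This range is strictly smaller than the range of consistency.

## 1. Introduction

In a missing data model the likelihood is an integral over the unobserved variables, and it can rarely be evaluated. A standard remedy is to replace the integral by an average over simulated values and to maximize the result [10, 11, 14]. When the values come from a Markov chain, the method is called Markov chain Monte Carlo maximum likelihood (MCMCML).

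Geyer [10] analysed this estimator for fixed data. Cappé et al. [3] let the data grow and showed that simulating all missing values jointly can require exponentially many draws. Sung and Geyer [18] avoided this by reusing one independent sample for every observation. Miasojedow, Niemiro and Rejchel [16] extended their theorem to Markov chains. For a fixed model the estimator is asymptotically normal, with a covariance determined by $V/n+W/m$.

If the missing variables are drawn independently from their known distribution, then $W\preceq V$ in every dimension (see Section 2). The formula thus suggests that $m\gg n$ is always enough. Simulation is needed mainly when the missing vector is large, so one would like to know how far this conclusion extends, and what the method estimates when it fails. We answer both questions. Let $\log m\approx Rd$, and let $Id$ be the mutual information between the observed and the missing part of an observation.

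* For $R<I$ the estimator converges to the solution of a rate–distortion problem, however large $n$ is (Theorem 1). With Gaussian noise and a flexible mean function, the fitted noise variance tends to Shannon's distortion–rate function. No other choice of $m$ common nodes removes this bias (Theorem 2).
* For $R>I$ the estimator is consistent. Its bias is governed by a single information quantity, which decides whether the theorem of [16, 18] remains true (Theorem 3). For independent coordinates this gives an explicit second threshold. When $m=n$, that threshold is at least $2I$.

Several ingredients are classical. The number of draws needed for one importance sampling integral is the exponential of a Kullback–Leibler divergence [4]. Importance-weighted likelihood bounds gain little over one draw when $\log m$ is small compared with $d$ [6]. The pointwise limit in Theorem 1 is the free energy of a random energy model [2, 8], and we prove it in the usual way; see [7] for its role in source coding. Likelihood was connected with lossy compression in [12, 17], and Theorem 2 uses Shannon's coding argument and its converse [5]. The exponent in Corollary 2 is the soft-covering exponent of [1, 13]. In fixed dimension, the simulation bias of order $1/m$ is studied in [15]. To our knowledge, the limits of the estimator and the exact range of its asymptotic normality are new, even for independent draws.

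Section 2 introduces the models. Section 3 contains the results and examples, and Section 4 the proofs.

## 2. Description of the models

All objects may depend on an index $d\to\infty$. The letters $c,C$ denote positive constants that do not depend on $d$ and may change between occurrences. Logarithms are natural.

### 2.1 Models with missing data

The complete data $(x,y)$ have a positive density $f(x,y|\theta)$, and only $x$ is observed. The observations $X_1,\dots,X_n$ are independent copies of $X\sim g$. For a positive instrumental density $h$ put
$$
w_\theta(x,y)=\frac{f(x,y|\theta)}{h(y)},\qquad f_m(x|\theta)=\frac1m\sum_{k=1}^m w_\theta(x,Y^k),\qquad \ell(\theta)=\frac1n\sum_{i=1}^n\log f_m(X_i|\theta).
$$
The MCMCML estimator $\hat\theta$ is a measurable maximizer of $\ell$. Throughout the paper
$$
d^{-1}\log m\to R\in(0,\infty).
$$

The following condition says that the sampler mixes in subexponential time.

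**Condition (M).** The sequence $(Y^k)$ is a stationary Markov chain with kernel $P$ and marginal $h$, independent of the data. For some $1\le T=e^{o(d)}$,
$$
\beta(k):=\int\|P^k(y,\cdot)-h\|_{TV}\,h(y)\,dy\le 2e^{-k/T},\qquad k\ge1 .
$$

For example, a finite reversible chain with absolute spectral gap $1-\rho$ and $\min h\ge e^{-Cd}$ has $T=O(d/(1-\rho))$. Stationarity may be replaced by a burn-in that brings the chain within $o(1)$ of $h$ in total variation.

When $g=f(\cdot|\theta_\star)$, define
$$
\iota(x,y)=\frac{f(y|x,\theta_\star)}{h(y)},\qquad \sigma(x,y)=\nabla\log f(y|x,\theta_\star),\qquad \bar\Psi(y)=\mathbb E_{X\sim g}\,\iota(X,y)\sigma(X,y).
$$
Let $V=\operatorname{Var}\nabla\log f(X|\theta_\star)$, and let $W$ be the asymptotic covariance matrix of $\bar\Psi$ along the chain. For a fixed regular model, the theorem of [16] states that
$$
\Big(\frac Vn+\frac Wm\Big)^{-1/2}V(\hat\theta-\theta_\star)\to_{\rm d}\mathcal N(0,\mathrm{Id}).\tag{1}
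$$
If $Y$ has density $h$ under every $\theta$, then $\bar\Psi(y)=-\mathbb E[\nabla\log f(X|\theta_\star)\mid Y=y]$. Hence $W\preceq V$ for independent draws.

### 2.2 Models with Gaussian noise

Here $x\in\mathbb R^d$, $Y\sim h$, and the model is
$$
X=G(Y)+\sqrt\tau\,\xi,\qquad \xi\sim\mathcal N(0,\mathrm{Id}),\qquad G\in\mathcal G,\quad \tau\in[\tau_-,\tau_+]\subset(0,\infty),\tag{2}
$$
with $\xi$ independent of $Y$. The interval is fixed, but the class $\mathcal G$ may have a growing number of parameters. We call the points $G(Y^k)$ *nodes*. The distortion–rate function of the data is
$$
D_d(r)=\inf\{d^{-1}\mathbb E|X-X'|^2:\ I(X;X')\le dr\},
$$
where $I(\cdot\,;\cdot)$ denotes mutual information.

## 3. Main results

We begin with the limit of the estimator in a general model. The sample size $n\ge1$ may depend on $d$ in any way.

**Theorem 1.** *Assume the following.*

1. *Condition (M) holds, and $\theta$ ranges over a fixed compact set $\Theta\subset\mathbb R^p$.*
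2. *Both $|\log w_\theta(x,y)|$ and the Lipschitz constant of $\theta\mapsto\log w_\theta(x,y)$ are at most $b_1(x)+b_2(y)$, where $b_1,b_2\ge0$, $\mathbb E\,b_1(X)^2\le Cd^2$ and $\int e^{b_2/C}h\le e^{Cd}$.*
3. *For each $\theta$ there is a differentiable function $\Lambda_\theta$ on $(0,2)$ such that*
$$
d^{-1}\log\int w_\theta(X,y)^s\,h(y)\,dy\to_{\rm p}\Lambda_\theta(s),\qquad 0<s<2.
$$

*Put*
$$
L_R(\theta)=\min_{0<s\le1}\frac{\Lambda_\theta(s)+R}{s}-R,\qquad I_\theta=\Lambda_\theta'(1)-\Lambda_\theta(1).
$$

*(a) We have $\sup_\theta|d^{-1}\ell(\theta)-L_R(\theta)|\to_{\rm p}0$. The distance from $\hat\theta$ to the set of maximizers of $L_R$ tends to zero in probability.*

*(b) If $\theta_\star$ is the unique maximizer of $\Lambda_\theta(1)$ and $R\ge I_{\theta_\star}$, then $\hat\theta\to_{\rm p}\theta_\star$.*

*(c) Let $g=f(\cdot|\theta_\star)$ and $R<I_{\theta_\star}$. Suppose that for $t$ near $1$ there are $\theta_t\in\Theta$ with $w_{\theta_t}=w_{\theta_\star}^t/c_d(t)$, where $d^{-1}\log c_d(t)\to\gamma(t)$ and $\gamma$ is differentiable at $1$. Then $\mathbb P(|\hat\theta-\theta_\star|>c)\to1$ for some $c>0$.*

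Here $\Lambda_\theta(1)$ is the limit of the exact log-likelihood divided by $d$, and $I_\theta$ is the limit of $d^{-1}\mathrm{KL}(f(\cdot|X,\theta)\,\|\,h)$. When $h$ is the true law of $Y$, the number $I_{\theta_\star}$ is the mutual information rate. The condition in (c) says that the noise level is a free parameter. In model (2), $\theta_t$ replaces $\tau$ by $\tau/t$.

Suppose that $f$, $g$ and $h$ are $d$-fold products. In terms of one coordinate we then have
$$
L_R(\theta)=\max_{q:\ \mathbb E\,\mathrm{KL}(q(\cdot|X)\|h)\le R}\ \mathbb E\int q(y|X)\log\frac{f(X,y|\theta)}{q(y|X)}\,dy .
$$
Indeed, the inequality $s\int q\log w_\theta\le \log\int w_\theta^sh+\mathrm{KL}(q\|h)$ bounds the right-hand side by $L_R(\theta)$, with equality for $q\propto w_\theta^sh$ at the minimizing $s$. Thus MCMCML performs variational inference with the information in the posterior limited to $\log m$.

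**Example.** Let $h$ be a known, homogeneous, nearest-neighbour autologistic law on a square of $d$ sites. Assume that Dobrushin's condition holds for all external fields. Each binary value is observed with an independent error of probability $\theta$, where $\Theta$ is a compact interval in $(0,1)$ with $\theta_\star$ in its interior.

The Gibbs sampler satisfies (M), and Assumption 2 is clear. Cutting the square into large blocks of fixed size changes the expression in Assumption 3 arbitrarily little, and the block terms obey a law of large numbers. So the limit exists. The law proportional to $w_\theta^sh$ differs from $h$ only in its external fields, so the variance of $\log w_\theta$ under it is $O(d)$ by [9]. This bounds the second derivatives in $s$ and makes the limit differentiable. Finally, the condition in (c) holds with $\gamma(t)=\log(\theta_\star^t+(1-\theta_\star)^t)$.

For Gaussian noise the limit can be identified even when the number of parameters grows.

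**Theorem 2.** *In model (2) let $n\to\infty$, and assume the following.*

1. *$\mathbb E|X|^4\le Cd^2$, and $D_d\to D$ pointwise on $[0,\infty)$, where $D$ is positive and continuous and $D(R)\in[\tau_-,\tau_+]$.*
2. *The points $Y^1,\dots,Y^m$ are independent of the data. For each $\delta>0$, with probability tending to one, all nodes have norm at most $C\sqrt d$ and $\mathcal G$ has a $\delta\sqrt d$-net of cardinality $e^{o(n)}$ for the distance $\max_k|G(Y^k)-G'(Y^k)|$.*

*(a) However the points $Y^k$ are chosen, $\hat\tau\ge D(R)-o_{\rm p}(1)$. If the data follow (2) with noise variance $\tau_\star$ and $d^{-1}I(X;Y)\to I$, then*
$$
D(R)\ge\tau_\star e^{2(I-R)}.
$$

*Assume in addition:*

3. *Condition (M) holds.*
4. *For each $r\in(0,R)$ there are $G\in\mathcal G$ and a joint density $q$ with marginals $g$ and $h$, under which*
$$
d^{-1}|X-G(Y)|^2\to_{\rm p}D(r),\qquad d^{-1}\log\frac{q(X,Y)}{g(X)h(Y)}\to_{\rm p}r.
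$$
5. *$D(r)e^{2r}>D(R)e^{2R}$ for $0\le r<R$.*

*(b) Then*
$$
\hat\tau\to_{\rm p}D(R),\qquad d^{-1}\,\mathbb E_{X\sim g}\min_{k\le m}|X-\hat G(Y^k)|^2\to_{\rm p}D(R).
$$

Part (a) remains true, with the same proof, if the weights $1/m$ are replaced by any positive weights that do not depend on $\tau$. It therefore covers quasi-Monte Carlo and quadrature rules whose nodes are common to all observations. Assumption 4 says that $\mathcal G$ can generate Shannon's optimal random codes. Part (b) says that the fitted nodes then form an asymptotically optimal code.

For a symmetric matrix, let $(\cdot)_+$ denote its positive part and $\|\cdot\|_1$ its trace norm.

**Corollary 1 (factor analysis).** *Let $h=\mathcal N(0,\mathrm{Id}_l)$ with $l\le(1-c)d$. Let $G(y)=Ay$, where $A$ ranges over all $d\times l$ matrices of operator norm at most $C_0$. Suppose that the data follow this model with parameters $(A_\star,\tau_\star)$, and that $\tau_+\ge C_0^2+\tau_\star$. Assume (M), $n/d^2\to\infty$, and that the eigenvalue distribution of $\Sigma=A_\star A_\star^\top+\tau_\star\mathrm{Id}$ converges to $\mu$.*

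*If $R<I=\frac12\int\log(v/\tau_\star)\,\mu(dv)$, define $\lambda>\tau_\star$ by $R=\frac12\int\log_+(v/\lambda)\,\mu(dv)$. Then*
$$
d^{-1}\big\|\hat A\hat A^\top-(\Sigma-\lambda\,\mathrm{Id})_+\big\|_1\to_{\rm p}0,\qquad \hat\tau\to_{\rm p}\int\min(v,\lambda)\,\mu(dv).
$$

Simulation thus subtracts $\lambda-\tau_\star$ from the variances of the strong factors, erases the weak ones, and reports the difference as noise. If all $l$ factors have variance $a^2$, the fitted variance below the threshold is
$$
(a^2+\tau_\star)(1-m^{-2/l}).
$$
For $l=100$, $m=10^6$, $a^2=9$ and $\tau_\star=1$, this formula gives $2.4$. The limit is deterministic, so independent reruns of the chain will agree on the wrong answer.

We now turn to the validity of (1). In the rest of this section, expectations of functions of $\iota$ and $\sigma$ are taken under $f(x,y|\theta_\star)$. The decisive quantity is
$$
\varepsilon=\mathbb E\min(1,\iota/m).
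$$

**Theorem 3.** *Assume the following.*

1. *The assumptions of Theorem 1(b) hold, $\theta_\star$ is interior, $g=f(\cdot|\theta_\star)$, and $h$ is the marginal density of $Y$ under $\theta_\star$.*
2. *On a fixed neighbourhood of $\theta_\star$, the $\theta$-derivatives of $\log w_\theta$ of orders $0,\dots,3$ are bounded by $Cd$, and $-\mathbb E\nabla^2\log f(X|\theta)\succeq cd\,\mathrm{Id}$.*
3. *$n\ge e^{cd}$ and $\varepsilon\le e^{-cd}$.*

*(a) If $\varepsilon\sqrt{n\wedge m}\le e^{-cd}$ and $W\succeq e^{-o(d)}\mathrm{Id}$, then (1) holds.*

*(b) Let $\varepsilon\sqrt{n\wedge m}\ge e^{cd}$. Suppose that for some unit vector $u$ and constant $c_0>0$,*
$$
\varepsilon^-:=\mathbb E\big[\min(1,\iota/m)\,\mathbf 1\{u^\top\sigma<c_0d\}\big]\le e^{-c_0d}\,\varepsilon.\tag{3}
$$
*Then $|\hat\theta-\theta_\star|=\varepsilon\,e^{o_{\rm p}(d)}$, and the norm of the left-hand side of (1) tends to infinity in probability.*

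In case (b) the confidence ellipsoids based on (1) have coverage tending to zero. Condition (3) excludes cancellation in the leading term of the bias. Theorem 3 requires bounded log-weights, but no independence within an observation. Under independence it becomes explicit.

**Corollary 2.** *Let $f$ and $h$ be $d$-fold products of a fixed, correctly specified, identifiable model with nonsingular Fisher information. Let $\Theta$ be compact and convex with $\theta_\star$ interior, and let $h$ be the true law of $Y$. For one coordinate, assume that $\log w_\theta$ and its first three derivatives are bounded, and put*
$$
I=\mathbb E\log\iota,\qquad \kappa(\alpha)=\log\mathbb E\,\iota^\alpha,\qquad \mathcal E(R)=\max_{0\le\alpha\le1}[\alpha R-\kappa(\alpha)].
$$
*Assume also that $\mathbb E[\iota^\alpha\sigma]\ne0$ for $0<\alpha\le1$. Suppose that (M) holds, $W\succeq e^{-o(d)}\mathrm{Id}$, and $d^{-1}\log n\to\nu\in(0,\infty]$. Define*
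$$
R_\infty=\inf_{1/2<\alpha\le1}\frac{\kappa(\alpha)}{\alpha-1/2},\qquad R_c=\min\Big\{R_\infty,\ \inf_{0<\alpha\le1}\frac{\kappa(\alpha)+\nu/2}{\alpha}\Big\}.
$$
*If $R>R_c$, then (1) holds. If $I<R<R_c$, then (1) fails and*
$$
d^{-1}\log|\hat\theta-\theta_\star|\to_{\rm p}-\mathcal E(R).
$$

Jensen's inequality gives $\kappa(\alpha)\ge\alpha I$, so $R_c\ge\min(2I,\,I+\nu/2)>I$. The intermediate phase is therefore never empty. For $m=n$, consistency holds up to dimension $(\log n)/I$, while (1) holds only up to dimension $(\log n)/R_\infty$, which is at most half as large. We make no claim at $R=R_c$.

Corollary 2 applies to the Example with independent sites, $\mathbb P(Y_j=1)\neq1/2$ and $\theta_\star<1/2$. Given $x$, the score $\sigma$ is centred and is larger when $y\ne x$, while $\iota$ is smaller. Hence $\mathbb E[\iota^\alpha\sigma]<0$. Moreover $\operatorname{Var}\bar\Psi\ge cd$, so the condition on $W$ holds for reversible samplers with absolute gap $e^{-o(d)}$. All three phases occur in this model.

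## 4. Proofs

Put $K=\lceil d^2T\rceil$. Then $K=e^{o(d)}$ and $\beta(k)\le2e^{-d^2}$ for $k\ge K$. We call a quantity *negligible* if it is $O(e^{-cd^2})$. Let $\phi(z)=\min(z^2,|z|)$. The following lemma collects what we need about the chain. Its proof is given at the end of the section.

**Lemma 1.** *Assume (M).*

*(i) Any $j$ blocks of the chain, at distance at least $K$ from each other, are within $j\beta(K)$ in total variation of independent blocks with the same laws.*

*(ii) Let $a$ be $h$-integrable, $S\subset\{1,\dots,m\}$ and $M=m^{-1}\sum_{k\in S}[a(Y^k)-\int ah]$. For large $d$ we have $M=M'+M''$, where*
$$
\tfrac12\mathbb E\phi(M)\le\mathbb E M'^2+\mathbb E|M''|\le2K\int|a|\min(1,|a|/m)\,h+e^{-d^2/2}.
$$

*(iii) Suppose that $|H|\le B$ and that changing one argument of $H$ changes its value by at most $b$. Then*
$$
\operatorname{Var}H(Y^1,\dots,Y^m)\le m\big(Kb+2B\sqrt{\beta(K)}\big)^2.
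$$

By (i), the points $Y^K,Y^{2K},\dots$ may be treated as independent. Chebyshev's inequality for the binomial law then gives the following fact.

> **(H)** Fix $r<R$. A set $A$ that is independent of the chain and has $h(A)\ge e^{-dr}$ is visited at least $mh(A)/(4K)$ times, with probability tending to one.

### Proof of Theorem 1

Fix $\theta$, drop it from the notation, and put $F=d^{-1}\log f_m(X)$. We first show that $F\to_{\rm p}L_R$.

For $s\in(0,1]$ we have $(mf_m(X))^s\le\sum_kw(X,Y^k)^s$. Markov's inequality, conditionally on $X$, gives
$$
F\le\frac{\Lambda(s)+R}{s}-R+o_{\rm p}(1).
$$

For the lower bound let $J(s)=s\Lambda'(s)-\Lambda(s)$. Since $\Lambda$ is convex and differentiable, $J$ is continuous and nondecreasing. Jensen's inequality and Assumption 2 give $\Lambda(s)\ge-Cs$, so $J(s)\le Cs$ on $(0,1]$.

The derivative of $(\Lambda(s)+R)/s$ is $(J(s)-R)/s^2$. Therefore
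$$
L_R=\Lambda(1)\ \text{ if }J(1)\le R,\qquad L_R=\Lambda'(s_R)-R\ \text{ if }J(1)\ge R,\tag{4}
$$
where $s_R$ is the smallest solution of $J(s)=R$.

Take $s\le1$ with $J(s)<R$, and take $\delta>0$ small. Let $q\propto w(X,\cdot)^sh$ and
$$
A=\{y:\ |d^{-1}\log w(X,y)-\Lambda'(s)|\le\delta\}.
$$
Chernoff's bound, with Assumption 3 at $s$ and at two nearby points, shows that $q(A)\to_{\rm p}1$. With probability tending to one we have $q/h\le e^{d(J(s)+2\delta)}$ on $A$, and so $h(A)\ge\frac12e^{-d(J(s)+2\delta)}$. By (H),
$$
F\ge\Lambda'(s)-J(s)-3\delta-o_{\rm p}(1).
$$
If $J(1)<R$, take $s=1$. Otherwise let $s\uparrow s_R$. In view of (4), this proves $F\to_{\rm p}L_R$.

Both $|F(\theta)|$ and the Lipschitz constant of $F$ are at most $d^{-1}[b_1(X)+\max_kb_2(Y^k)]$. This variable is bounded in $L^2$, by Assumption 2 and a union bound. Hence $F(\theta)\to L_R(\theta)$ in $L^1$, and $L_R$ is Lipschitz. A finite net in $\Theta$ then gives $\mathbb E\sup_\theta|F-L_R|\to0$. Since $d^{-1}\ell$ is an average of $n$ processes distributed as $F$, part (a) follows.

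For (b), note that $L_R(\theta)\le\Lambda_\theta(1)$ for all $\theta$, with equality at $\theta_\star$ by (4).

For (c), write $\Lambda=\Lambda_{\theta_\star}$. Under the true joint law, $c_d(t)=\mathbb E\,w_{\theta_\star}^{t-1}$. Chernoff's bound therefore gives $d^{-1}\log w_{\theta_\star}\to_{\rm p}\gamma'(1)$ under this law. The argument above with $s=1$ identifies the same limit as $\Lambda'(1)$, so $\gamma'(1)=\Lambda'(1)$.

Next, $\Lambda_{\theta_t}(s)=\Lambda(ts)-s\gamma(t)$ and $s_R<1$. For $t$ near $1$ it follows that
$$
L_R(\theta_t)=t\Lambda'(s_R)-\gamma(t)-R.
$$
The derivative at $t=1$ is $\Lambda'(s_R)-\Lambda'(1)$, which is negative because $J(s_R)<J(1)$. So $\theta_\star$ lies outside the closed set of maximizers of $L_R$, and (a) applies. ∎

### Proof of Theorem 2

Consider the functions
$$
x\mapsto d^{-1}\log f_m(x|G,\tau),\qquad x\mapsto d^{-1}\min_k|x-G(Y^k)|^2 .
$$
On the event in Assumption 2 they are bounded by $C(1+|x|^2/d)$. The same expression bounds their Lipschitz constants with respect to $|\tau-\tau'|+d^{-1/2}\max_k|G(Y^k)-G'(Y^k)|$.

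Condition on the $Y^k$, truncate at $|x|^2\le Md$, and apply Hoeffding's inequality on a net of cardinality $e^{o(n)}$. Then let $M\to\infty$, using $\mathbb E|X|^4\le Cd^2$. This shows that the sample means of both functions approach their $g$-means in probability, uniformly in $(G,\tau)$. Also, $D_d\to D$ locally uniformly, because the $D_d$ are monotone and $D$ is continuous.

**(a)** If $\hat\tau=\tau_+$, there is nothing to prove. Otherwise $\partial_\tau\ell\le0$ at the maximizer, which means that
$$
\hat\tau\ge\frac1{nd}\sum_{i,k}p_k(X_i)\,|X_i-\hat G(Y^k)|^2,\qquad p_k(x)\propto e^{-|x-\hat G(Y^k)|^2/(2\hat\tau)},\quad\sum_kp_k(x)=1.
$$
Thus $\hat\tau\ge d^{-1}\mathbb E_X\min_k|X-\hat G(Y^k)|^2-o_{\rm p}(1)$. The nearest node takes at most $m$ values, so
$$
d^{-1}\,\mathbb E_X\min_k|X-\hat G(Y^k)|^2\ge D_d(d^{-1}\log m)\to D(R).\tag{5}
$$

Under (2), the differential entropy of $X$ is $I(X;Y)+\frac d2\log(2\pi e\tau_\star)$. The conditional entropy of $X$ given any $X'$ is at most $\frac d2\log(2\pi e\,\mathbb E|X-X'|^2/d)$. Subtracting gives $D(R)\ge\tau_\star e^{2(I-R)}$.

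**(b)** Take $r<R$ and $\delta<R-r$, and let $G,q$ be as in Assumption 4. Changing measure from $q(\cdot|X)$ to $h$ shows that, with probability tending to one,
$$
h\{y:\ |X-G(y)|^2\le d(D(r)+\delta)\}\ge\tfrac12e^{-d(r+\delta)}.
$$
By (H) the chain visits this set. Keep one such term in $f_m$, put $\tau=D(R)$, and use the uniformly integrable envelope above. Letting $r\uparrow R$ and $\delta\downarrow0$, we obtain
$$
d^{-1}\max\ell\ge-\tfrac12\log\big(2\pi e\,D(R)e^{2R}\big)-o_{\rm p}(1).\tag{6}
$$

Now condition on the data and the chain. Let $X$ be a new observation, and let $N$ be an index with $\mathbb P(N=k|X)=p_k(X)$. Define
$$
\hat\delta=d^{-1}\mathbb E|X-\hat G(Y^N)|^2,\qquad \hat r=d^{-1}I(X;N),\qquad \hat u=d^{-1}\mathrm{KL}(\text{law of }N\,\|\,\text{uniform}).
$$
Gibbs' identity $\log(m^{-1}\sum e^{-a_k})=-\sum p_ka_k-\sum p_k\log(mp_k)$, valid for $p_k\propto e^{-a_k}$, yields
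$$
-d^{-1}\mathbb E_X\log f_m(X|\hat G,\hat\tau)=\tfrac12\log\big(2\pi e\,\hat\delta e^{2\hat r}\big)+\hat u+\tfrac12\Big(\frac{\hat\delta}{\hat\tau}-1-\log\frac{\hat\delta}{\hat\tau}\Big).
$$
The last two terms are nonnegative. Moreover, $\hat\delta\ge D_d(\hat r)$ and $\hat r\le d^{-1}\log m$. Comparing with (6) and using Assumption 5, we conclude that
$$
\hat r\to_{\rm p}R,\qquad\hat\delta\to_{\rm p}D(R),\qquad\hat u\to_{\rm p}0,\qquad\hat\delta/\hat\tau\to_{\rm p}1.\tag{7}
$$
The left-hand side of (5) is at most $\hat\delta$, so both claims follow. ∎

### Proof of Corollary 1

We first check the assumptions of Theorem 2. By the reverse water-filling formula [5, Theorem 10.3.3], the limit $D$ exists and is given parametrically by
$$
r=\tfrac12\int\log_+(v/\lambda_r)\,d\mu,\qquad D(r)=\int\min(v,\lambda_r)\,d\mu .
$$
This gives Assumption 1. For $0<r\le R$ we have $D'(r)=-2\lambda_r<-2D(r)$, since $\mu$ has an atom at $\tau_\star<\lambda_r$. This gives Assumption 5.

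With probability tending to one, $\max_k|Y^k|\le C\sqrt d$. The matrices $A$ have operator-norm nets of cardinality $e^{O(d^2)}$. This gives Assumption 2.

For Assumption 4, choose $A$ with $AA^\top=(\Sigma-\lambda_r\mathrm{Id})_+$, and let $X=AY+\mathcal N(0,\Sigma-AA^\top)$. In singular bases of $A$, the distortion and the log-density ratio are sums of independent terms with bounded variances. Both therefore have the required limits.

Theorem 2 now gives the limit of $\hat\tau$. To identify $\hat A$, we keep the conditioning used for (7) and put $U=\hat AY^N$. Let $\tilde U$ be the best linear predictor of $X$ from $U$, and let $\Delta=\mathbb E(X-\tilde U)(X-\tilde U)^\top$. Orthogonality and the Gaussian maximum entropy bound give
$$
\mathbb E\tilde U\tilde U^\top=\Sigma-\Delta,\qquad d\hat\delta=\operatorname{tr}\Delta+\mathbb E|U-\tilde U|^2,\qquad 2d\hat r\ge\log\frac{\det\Sigma}{\det\Delta}.\tag{8}
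$$

Put $\Delta_0=\Sigma-(\Sigma-\lambda\mathrm{Id})_+$ and $\Phi(\Delta)=\lambda^{-1}\operatorname{tr}\Delta-\log\det\Delta$. By (7) and (8),
$$
\Phi(\Delta)\le\Phi(\Delta_0)+o_{\rm p}(d).
$$
In an eigenbasis of $\Sigma$, the gradient $\nabla\Phi(\Delta_0)$ is diagonal. Its entries vanish where $v\ge\lambda$ and are negative where $v<\lambda$. In the latter positions $\Delta-\Delta_0$ has nonpositive diagonal, because $\Delta\preceq\Sigma$. Hence $\langle\nabla\Phi(\Delta_0),\Delta-\Delta_0\rangle\ge0$.

On $\{0\prec\Delta\preceq\Sigma\}$ the function $\Phi$ is strongly convex in Frobenius norm, with modulus $\|\Sigma\|_{\rm op}^{-2}$. So $\|\Delta-\Delta_0\|_F^2=o_{\rm p}(d)$, and consequently $\|\Delta-\Delta_0\|_1=o_{\rm p}(d)$. By (8), also $\mathbb E|U-\tilde U|^2=o_{\rm p}(d)$. The Cauchy–Schwarz inequality now gives
$$
\big\|\hat AS\hat A^\top-(\Sigma-\lambda\mathrm{Id})_+\big\|_1=o_{\rm p}(d),\qquad S=\sum_k\mathbb P(N=k)\,Y^k(Y^k)^\top .
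$$

It remains to show that $\|S-\mathrm{Id}\|_1=o_{\rm p}(d)$. Fix $\eta>0$. For symmetric $M$ with $\|M\|_{\rm op}\le1$, let
$$
Q_M=\{y:\ y^\top My-\operatorname{tr}M>\eta d\}.
$$
Bernstein's inequality gives $h(Q_M)\le e^{-cd}$. These sets form a class of Vapnik–Chervonenkis dimension $O(d^2)$. For $j$ independent points, the expected uniform deviation of frequencies from probabilities over such a class is $O(d/\sqrt j)$ [19].

Apply this bound and Lemma 1(i) to each residue class modulo $K$. With probability tending to one, every $Q_M$ contains at most a fraction $e^{-cd}$ of the points $Y^k$. The entropy inequality then gives
$$
\mathbb P(Y^N\in Q_M)\le\frac{d\hat u+\log2}{cd}\to_{\rm p}0,
$$
uniformly in $M$. Since $\max_k|Y^k|^2\le Cd$, it follows that
$$
\|S-\mathrm{Id}\|_1=\sup_M\operatorname{tr}M(S-\mathrm{Id})\le\eta d+o_{\rm p}(d).
$$
As $\eta$ was arbitrary, the proof is complete. ∎

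### Proof of Theorem 3

We write $O^*(a)$ for a variable that is $O_{\rm p}(e^{\eta d}a)$ for every $\eta>0$. Under the joint law $\mathbb P(\iota\le1/2)\le1/2$, so $\varepsilon\ge1/(4m)$. Negligible terms are therefore exponentially smaller than $\varepsilon$.

Below, $X$ is independent of the chain. Put $\iota_k=\iota(X,Y^k)$ and $\sigma_k=\sigma(X,Y^k)$, so that $\varepsilon=\mathbb E[\iota_k\min(1,\iota_k/m)]$. Choose $B=Cd$ with $|\sigma|\le B$, and let
$$
Z=\frac1m\sum_k\iota_k,\qquad A=\frac1m\sum_k\iota_k\sigma_k .
$$
Given $X$, these variables have means $1$ and $0$. Moreover $|A|\le BZ$, and
$$
\nabla\log f_m(X|\theta_\star)=\nabla\log f(X|\theta_\star)+A/Z.\tag{9}
$$

**Step 1: the score.** Following the decomposition in [16], write $A/Z=A-A(Z-1)/Z$. Treating the cases $|Z-1|\ge1/2$ and $|Z-1|<1/2$ separately gives
$$
|A(Z-1)/Z|\le2B\,[\phi(Z-1)+\phi(|A|/B)].
$$
Apply Lemma 1(ii), conditionally on $X$, to $\iota$ and to the coordinates of $\iota\sigma/B$. It shows that the right-hand side has expectation at most $CBK\varepsilon$.

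The same lemma splits $A$ into a part with second moment at most $CB^2K\varepsilon$ and a part with first absolute moment at most $CBK\varepsilon$. Given the chain, the $A(X_i)$ are independent with mean $m^{-1}\sum_k\bar\Psi(Y^k)$. Hence
$$
\nabla\ell(\theta_\star)=\frac1n\sum_i\nabla\log f(X_i|\theta_\star)+\frac1m\sum_k\bar\Psi(Y^k)+O^*\big(\varepsilon+\sqrt{\varepsilon/n}\big).\tag{10}
$$

Since $h$ is the true marginal,
$$
\mathbb E_X\,\iota(X,y)=1\quad\text{for every }y.\tag{11}
$$
Thus $|\bar\Psi|\le B$, and the covariances of $\bar\Psi$ at lag $k$ are $O(B^2e^{-k/T})$. The two averages in (10) are therefore $O^*((n\wedge m)^{-1/2})$.

**Step 2: the Hessian.** Let $\iota_\theta=f(y|x,\theta)/h(y)$ and $Z_\theta=f_m(X|\theta)/f(X|\theta)$. For $|\theta-\theta_\star|\le\delta$, the function $\iota_\theta$ and its first two derivatives are bounded by $\Gamma\iota$, where $\Gamma=Cd^2e^{C\delta d}$. Their $h$-means are $1$, $0$ and $0$.

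By Lemma 1(ii) and Markov's inequality, all entries of $Z_\theta-1$, $\nabla Z_\theta$ and $\nabla^2Z_\theta$ are at most $\Gamma\varepsilon^{1/4}$ in absolute value, except with probability $CK\varepsilon^{1/2}$. For small fixed $\delta$ both numbers are exponentially small. We always have $|\nabla^2\log Z_\theta|\le Cd^2$, and $n\ge e^{cd}$. So for each such $\theta$,
$$
\mathbb E\,\big|\nabla^2\ell(\theta)-\mathbb E\nabla^2\log f(X|\theta)\big|\le e^{-cd}.
$$
Third derivatives are bounded by $Cd^3$. A grid of mesh $e^{-cd/(2p)}$ shows that the supremum of this difference over $|\theta-\theta_\star|\le\delta$ is also exponentially small in mean.

By Theorem 1(b), $\hat\theta$ is consistent. Taylor's formula and Assumption 2 give $|\hat\theta-\theta_\star|\le C|\nabla\ell(\theta_\star)|/d$ with probability tending to one. By (10), this is exponentially small. The Hessian between $\theta_\star$ and $\hat\theta$ is therefore exponentially close to $-V$, and
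$$
V(\hat\theta-\theta_\star)=\nabla\ell(\theta_\star)+O_{\rm p}(e^{-cd})\,|\nabla\ell(\theta_\star)|.\tag{12}
$$

**Step 3: part (a).** We have $V/n+W/m\succeq e^{-o(d)}(n\wedge m)^{-1}\mathrm{Id}$. Thus the remainders in (10) and (12) vanish after normalization. The two averages in (10) are independent, so it suffices to prove that each is asymptotically normal along any sequence of unit directions. For the first average this is Lindeberg's theorem.

For the second, let $v\ge e^{-o(d)}$ be the asymptotic variance in the chosen direction. Cut the chain into blocks of length $L=\lfloor m^{1/4}\rfloor$, separated by gaps of length $K$. Each block sum has variance $Lv+O(B^2T^2)$ and is bounded by $BL=o(\sqrt{mv})$. The sum of the remaining terms has variance
$$
O\big(B^2T(mK/L+L+K)\big)=o(mv).
$$
Lemma 1(i) and Lindeberg's theorem finish the proof of (a).

**Step 4: concentration of the bias.** Assume the conditions of (b). Put $\varsigma_k=u^\top\sigma_k$. Under the posterior law given any $x$, the variable $u^\top\sigma$ is centred and bounded by $B$. Hence its posterior probability of being less than $c_0d$ is at least
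$$
2z_0:=\frac{c_0d}{c_0d+B},
$$
which is a positive constant.

Let $Z_k$ be $Z$ with the terms $\iota_j/m$, $|j-k|<K$, removed. Bound $Z$ and $Z_k$ from below by keeping only the terms with $\varsigma_j<c_0d$. The resulting sums have conditional means at least $3z_0/2$ for large $d$. Lemma 1(ii) gives
$$
\mathbb P(Z<z_0)+\mathbb P(Z_k<z_0)\le CK\varepsilon^-+\text{negligible}.\tag{13}
$$

Define $F=u^\top A/(Z\vee z_0)$ and $H=\mathbb E_XF$. Both are bounded by $B$. By (9), (13) and the conditional independence of the observations,
$$
u^\top\nabla\ell(\theta_\star)=H+O^*(n^{-1/2}+e^{-c_0d}\varepsilon).
$$
On the convex cone $|A|\le BZ$, the function $F$ is $1/z_0$-Lipschitz in $A$ and $B/z_0$-Lipschitz in $Z$. By (11), changing one $Y^k$ therefore changes $H$ by at most $4B/(z_0m)$. This is where the use of one common sample from the true marginal matters. Lemma 1(iii) yields
$$
u^\top\nabla\ell(\theta_\star)=\mathbb EH+O^*\big((n\wedge m)^{-1/2}+e^{-c_0d}\varepsilon\big)=\mathbb EH+o_{\rm p}(\varepsilon).\tag{14}
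$$

**Step 5: the size of the bias.** By Lemma 1(i), $Y^k$ is independent of $(Y^j:|j-k|\ge K)$ up to a negligible error in total variation. Since $\iota\le e^{Cd}$ and $\int\iota\sigma h=0$, the expectation $\mathbb E[\iota_k\varsigma_k/(Z_k\vee z_0)]$ is negligible. Up to a negligible term, therefore,
$$
-\mathbb EH=\frac1m\sum_k\mathbb E[\iota_k\varsigma_k\Delta_k],\qquad \Delta_k=\frac1{Z_k\vee z_0}-\frac1{Z\vee z_0}\ge0 .
$$
With $a_k=\iota_k\mathbf 1\{\varsigma_k<c_0d\}$ we have
$$
\mathbb E[\iota_k\varsigma_k\Delta_k]\ge c_0d\,\mathbb E[\iota_k\Delta_k]-(c_0d+B)\,\mathbb E[a_k\Delta_k].\tag{15}
$$

We bound the last term first. We have $\Delta_k\le z_0^{-2}\sum_{|j-k|<K}\min(1,\iota_j/m)$. For $t\ge1$, separating the cases $\iota_j\le ta_k$ and $\iota_j>ta_k$ gives
$$
a_k\min(1,\iota_j/m)\le t\,a_k\min(1,a_k/m)+t^{-1}\iota_j\min(1,\iota_j/m).
$$
The right-hand side has expectation $t\varepsilon^-+\varepsilon/t$. Taking $t=e^{c_0d/2}$ and using (3), we get
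$$
\mathbb E[a_k\Delta_k]\le CKe^{-c_0d/2}\varepsilon.
$$

On the event $z_0\le Z_k\le4$ we have
$$
\Delta_k\ge\frac1{Z_k}-\frac1{Z_k+\iota_k/m}\ge\frac1{20}\min(1,\iota_k/m).
$$
Given $X$, this event is independent of $Y^k$ up to a negligible error. Also $\mathbb P(Z_k>4|X)\le1/4$ and $\mathbb E[\iota_k\min(1,\iota_k/m)|X]\le1$. Together with (13), this gives for large $d$
$$
20\,\mathbb E[\iota_k\Delta_k]\ge\tfrac34\varepsilon-\mathbb P(Z_k<z_0)-\text{negligible}\ge\tfrac12\varepsilon.
$$

By (15), $\mathbb EH\le-cd\varepsilon$. By (14), $|\nabla\ell(\theta_\star)|\ge cd\varepsilon$ with probability tending to one. On the other hand, (10) gives $\nabla\ell(\theta_\star)=O^*(\varepsilon)$. Since $cd\,\mathrm{Id}\preceq V\preceq Cd^2\mathrm{Id}$, formula (12) yields $|\hat\theta-\theta_\star|=\varepsilon e^{o_{\rm p}(d)}$. Finally, $V/n+W/m\preceq e^{o(d)}(n\wedge m)^{-1}\mathrm{Id}$, so the left-hand side of (1) diverges. ∎

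### Proof of Corollary 2

Assumptions 1 and 2 of Theorem 3 follow from the law of large numbers, identifiability and nonsingularity of the Fisher information. Since $R>I=\kappa'(0)$, we have $\mathcal E(R)>0$, and the maximum defining it is attained at some $\alpha\in(0,1]$.

For the $d$-fold model let $z=\iota/m$, and let $\mathbb Q$ be the joint law tilted by $\iota^\alpha$. This is again a product law, and
$$
\varepsilon=e^{-d\mathcal E(R)+o(d)}\,\mathbb E_{\mathbb Q}\big[z^{-\alpha}\min(1,z)\big].
$$
The integrand is at most one. If $\alpha<1$, then $\kappa'(\alpha)=R$, so $\log z=o(d)$ in $\mathbb Q$-probability. If $\alpha=1$, then $\kappa'(1)\le R$, so $\log_+z=o(d)$ in $\mathbb Q$-probability. In both cases $\varepsilon=e^{-d\mathcal E(R)+o(d)}$.

Under $\mathbb Q$, the score $\sigma$ is a sum of $d$ independent bounded vectors with a common nonzero mean. Take $u$ in the direction of this mean. The same change of measure and Hoeffding's inequality give (3).

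It remains to compare $\mathcal E(R)$ with $\frac12\min(\nu,R)$. By the definition of $R_c$, the former is strictly larger for $R>R_c$ and strictly smaller for $I<R<R_c$. Theorem 3 now gives both claims. ∎

### Proof of Lemma 1

**(i)** By the Markov property, replacing the last block by an independent copy changes the joint law by at most $\beta(K)$ in total variation. The claim follows by induction.

**(ii)** Let $M'$ and $M''$ correspond to $a'=a\mathbf 1\{|a|\le m\}$ and $a''=a-a'$. The covariances of $a'$ are at most $\int a'^2h$ at every lag, and at most $2m^2\beta(K)$ at lags of at least $K$. Hence
$$
\mathbb EM'^2\le\frac{2K}m\int a'^2h+2m^2\beta(K),\qquad\mathbb E|M''|\le2\int|a''|h.
$$
Adding these bounds gives the second inequality. The first follows from $\phi(x+y)\le2x^2+2|y|$.

**(iii)** Let $\mathcal F_k$ be generated by $Y^1,\dots,Y^k$. Freeze the arguments $k,\dots,k+K-1$ of $H$ at a fixed point, and average the later arguments over an independent stationary chain. The result $H_k$ is $\mathcal F_{k-1}$-measurable, and
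$$
|\mathbb E(H|\mathcal F_k)-H_k|\le Kb+2B\|P^K(Y^k,\cdot)-h\|_{TV}.
$$
Conditional expectation is an orthogonal projection. So the increment $\mathbb E(H|\mathcal F_k)-\mathbb E(H|\mathcal F_{k-1})$ has $L^2$ norm at most $Kb+2B\sqrt{\beta(K)}$. Summing the squares of these $m$ orthogonal increments proves the claim. ∎
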